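# A self-clustering proximal stochastic variance reduction method for nonconvex optimization: beyond the $\sqrt n$ rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize an average of $n$ smooth nonconvex losses plus a nonsmooth regularizer. The best general methods reach squared stationarity $\varepsilon$ with $O(n+\sqrt n\,L\Delta/\varepsilon)$ component gradients, where $L$ is the mean smoothness constant and $\Delta$ is the initial gap. We replace $\sqrt n\,L$ by a number $\Lambda\in[L,\sqrt n\,L]$ determined by the $k$-median costs of the losses in the distance $\mathrm{Lip}(\nabla f_i-\nabla f_j)$. Our method is not given these distances. It uses $\tilde O(n+\Lambda\Delta/\varepsilon+(nL\Delta/\varepsilon)^{2/3})$ gradients in expectation and allows nonconvex regularizers. For data of intrinsic dimension $p$, the factor $\sqrt n$ becomes $n^{1/2-1/p}$, and it disappears when $p\le2$. We prove that the first two terms are necessary for every system of distances, even a known one. The third term cannot be removed when the distances are unknown.

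**Keywords:** variance reduction; mini-batch strategy; proximal operator; nonconvex optimization; $k$-median; oracle complexity

**Mathematics Subject Classification:** 65K05, 90C26, 90C60

## 1. Introduction

Many learning tasks lead to the regularized finite-sum problem

$$\min_{x\in\mathbb R^d}P(x)=f(x)+h(x)=\frac1n\sum_{i=1}^nf_i(x)+h(x),\tag{1.1}$$

where each loss $f_i$ is possibly nonconvex with an $L_i$-Lipschitz gradient, and $h$ is possibly nonsmooth. Put $L=\frac1n\sum_iL_i$ and $K=L\Delta/\varepsilon$, where $\Delta$ bounds the initial gap and $\varepsilon$ is the target for the squared stationarity measure.

Most first-order methods for (1.1) take the form

$$x_{t+1}=\operatorname{prox}_{\eta h}(x_t-\eta v_t).$$

The choice $v_t=\nabla f(x_t)$ costs $O(nK)$ component gradients. Correcting a mini-batch gradient at a snapshot, as in ProxSVRG, lowers the cost to $O(n+n^{2/3}K)$ for equal $L_i$ [2].

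Cui et al. [1] added negative momentum to ProxSVRG. For the resulting MNMPSVRG method and convex $h$, their main theorem bounds the gradient mapping by

$$\mathbb E\|\mathcal G_\eta(x_a)\|^2\le\frac{2\Delta}{\eta T-2\eta^2TL'},\qquad L'=\sum_iL_i.$$

Their step size condition implies $1/\eta\ge m(m+1)L'$, where $m$ is the epoch length. Making this bound at most $\varepsilon$ therefore takes $\Omega(nK)$ gradients for the snapshots alone.

The recursive estimator of SARAH [3] does better. SPIDER [4] and PAGE [5] need $O(n+\sqrt nK)$ gradients, and so do proximal versions for convex [6] and nonconvex [7] regularizers. Unequal $L_i$ are handled by importance sampling [8]. Peng et al. [9] recently proved that this rate is optimal in the worst case over losses with a common smoothness constant.

That lower bound leaves room to exploit relations among the losses. For $h=0$, Tyurin et al. [8] replace $\sqrt nL$ by $L+\sqrt nL_\pm$, where $L_\pm$ measures the spread of the Hessians around their mean. However, two well-separated groups of losses already give $L_\pm\asymp L$. For convex problems, neighborhoods [10], clusters [11], and smoothness in the data [12] have been used, with the structure supplied to the algorithm. Table 1 summarizes these approaches.

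**Table 1.** Advantages and defects of earlier methods.

| Methods | Advantages | Defects |
|---|---|---|
| MNMPSVRG [1] | Has one momentum parameter. | The guarantee is no better than that of proximal gradient descent. |
| Recursive methods [4–7] | Optimal in the worst case. | The bounds ignore similarity between losses. |
| PAGE with $L_\pm$ [8] | Faster when all losses resemble their mean. | The factor $\sqrt n$ remains when they do not. |
| Structure-based methods [10–12] | Use the geometry of the data. | Analyzed for convex problems with known structure. |

This paper proposes the self-clustering proximal stochastic variance reduced gradient (SCPSVRG) method. Our contributions are the following.

(1). We attach to every instance a clustering constant $\Lambda\in[L,\sqrt nL]$. Without knowing $\Lambda$ or any distance between losses, SCPSVRG finds a certified $\varepsilon$-stationary point with

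$$O\Big(n+\frac{\Lambda\Delta}{\varepsilon}\log^2n+(nK\log^2n)^{2/3}\Big)$$

component gradients in expectation. No hypothesis is added to those of [1], and convexity of $h$ is dropped. The gain over $n+\sqrt nK$ is polynomial whenever $\Lambda/L\le n^{1/2-\gamma}$ and $K\ge n^{1/2+\gamma}$ for a fixed $\gamma>0$.

(2). For every system of distances, we prove the lower bound $\Omega(n+\Lambda\Delta/\varepsilon)$ for all randomized algorithms. When the distances are known, we attain it within a factor $O(\log^{3/2}n)$.

(3). When the distances are unknown, we show that the term $(nK)^{2/3}$ is unavoidable in general.

Section 2 gives the definitions, and Section 3 describes the method. Section 4 proves the upper bounds. Section 5 contains the lower bounds and examples, and Section 6 concludes.

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. We set $\lambda=1+\lceil\log_2n\rceil$, $f_0\equiv0$, and $L_0=0$. The notation $\tilde O$ hides powers of $\lambda$.

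**Assumption 2.1.** *Each $\nabla f_i$ is $L_i$-Lipschitz on $\mathbb R^d$, for a given $L_i>0$.*

**Assumption 2.2.** *The function $h$ is proper and lower semicontinuous, and $P(x^0)-\inf P\le\Delta<\infty$.*

We assume $K\ge1$, which can be arranged by enlarging $\Delta$. The proximal operator is

$$\operatorname{prox}_{\eta h}(x)=\operatorname*{argmin}_u\Big\{h(u)+\frac1{2\eta}\|u-x\|^2\Big\}.$$

Since $h\ge\inf P-f$ and $\nabla f$ is $L$-Lipschitz, the function being minimized is coercive for $\eta<1/L$. Hence a minimizer exists.

**Definition 2.1.** *A point $x$ is $\varepsilon$-stationary if $\|g\|^2\le\varepsilon$ for some $g\in\nabla f(x)+\partial h(x)$, where $\partial$ is the Fréchet subdifferential.*

For convex $h$, this implies the criterion of [1], which uses $\mathcal G_\eta(x)=\eta^{-1}[x-\operatorname{prox}_{\eta h}(x-\eta\nabla f(x))]$. Indeed, $x=\operatorname{prox}_{\eta h}(x-\eta\nabla f(x)+\eta g)$, so nonexpansiveness gives $\|\mathcal G_\eta(x)\|\le\|g\|$ for every $\eta>0$.

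**Definition 2.2.** *A pseudometric $\varrho$ on $\{0,\dots,n\}$ is admissible if $\varrho(i,0)=L_i$ and each $\nabla f_i-\nabla f_j$ is $\varrho(i,j)$-Lipschitz on the convex hull of $\operatorname{dom}h$.*

Every instance has a smallest admissible pseudometric, namely $\max\{\mathrm{Lip}(\nabla f_i-\nabla f_j),|L_i-L_j|\}$. Thus Definition 2.2 places no restriction on the problem. Our upper bounds hold for any admissible $\varrho$.

**Definition 2.3.** *The $k$-median costs and the clustering constant of $\varrho$ are*

$$Q_k=\min_{C\subseteq[n],\,|C|\le k}\ \frac1n\sum_{i=1}^n\varrho(i,C\cup\{0\}),\qquad\Lambda=\max_{k\ge0}\sqrt{k+1}\,Q_k.$$

The sequence $Q_k$ is nonincreasing, with $Q_0=L$ and $Q_n=0$. Hence $L\le\Lambda\le\sqrt nL$.

## 3. The description of the SCPSVRG algorithm

The method repeatedly estimates the mean $\bar Y=\frac1n\sum_{i=1}^nY_i$ of an array of scaled gradient differences. Each such array satisfies

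$$Y_0=0,\qquad\|Y_i-Y_j\|\le\varrho(i,j)\quad(0\le i,j\le n).\tag{3.1}$$

The estimator reads the entries in a set $C$ of *anchors* and predicts the other entries from them. A mini-batch then removes the bias of the predictions. Each sampled index learns which anchors predict it well. A poorly predicted index is sampled more often and may become an anchor.

The ingredients have precedents:

- Control variates based on quantization or nearest neighbors are known in numerical integration [13, 14].
- The weight update is the specialists rule of Freund et al. [15].
- Random promotion to an anchor follows Meyerson's online facility location algorithm [16].
- Sampling probabilities are learned online in [17].

Let $\Pi_i$ denote projection onto the ball of radius $L_i$ about the origin.

---
**Algorithm 1** The estimator $\mathcal E$ with parameter $\kappa>0$.

**State, kept between calls:** initially $C=\{0\}$, $A_i=4L_i^2$, and $w_{ic}=1$ for $i\in[n]$, $0\le c\le n$. At all times $q_i=\min\{1,\kappa A_i^{1/3}\}$.

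**One call, on an array $Y$:**

1. Read $Y_c$ for $c\in C\setminus\{0\}$. Put $\hat Y_i=Y_i$ for $i\in C$, and for $i\notin C$ put
$$\hat Y_i=\frac{\sum_{c\in C}w_{ic}\Pi_i(Y_c)}{\sum_{c\in C}w_{ic}}.$$
2. Place each $i\notin C$ in the mini-batch $I$ independently with probability $q_i$. Read $Y_i$ for $i\in I$.
3. Set $Z=\frac1n\sum_{i=1}^n\hat Y_i+\frac1n\sum_{i\in I}(Y_i-\hat Y_i)/q_i$.
4. For each $i\in I$ in increasing order, let $\ell_i=\|Y_i-\hat Y_i\|^2$, and do the following.
   - For each $c\in C$, multiply $w_{ic}$ by $\exp\big((\ell_i-\|Y_i-\Pi_i(Y_c)\|^2)/(8L_i^2)\big)$.
   - Add $\ell_i$ to $A_i$. Mark $i$ with probability equal to the resulting increase of $q_i$.
5. Add the marked indices to $C$ and return $Z$.
---

We use copies $\mathcal E_0,\dots,\mathcal E_{J-1}$ of this estimator to track $\nabla f$ along a path $y_0,y_1,\dots$ whose steps have length at most $r$. The epoch length is $m=2^J$. If $m$ does not divide $t$, let $2^j$ be the largest power of two dividing $t$, and put

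$$v_t=v_{t-2^j}+2^jr\,\mathcal E_j(Y),\qquad Y_i=\frac{\nabla f_i(y_t)-\nabla f_i(y_{t-2^j})}{2^jr}.\tag{3.2}$$

This is a dyadic form of nested variance reduction [18]. Reading one entry of $Y$ costs two component gradients.

---
**Algorithm 2** One run of SCPSVRG.

**Require:** $x^0$, $\varepsilon$, an epoch length $m=2^J\le n$, and a number of epochs $S$.

1. Set $T=mS$, $\eta=1/(2L)$, $r=\sqrt\varepsilon/(4L)$, and $y_0=x^0$. Declare $t=0$ a *proximal time*. Start fresh copies $\mathcal E_j$, $0\le j<J$, with
$$\kappa_j^3=\frac{200\cdot16^j}{L^2nm^2S}.$$
2. For $t=0,\dots,T-1$, do the following.
   - If $m$ divides $t$, set $v_t=\nabla f(y_t)$. Otherwise use (3.2).
   - If $t$ is a proximal time, choose $z_t\in\operatorname{prox}_{\eta h}(y_t-\eta v_t)$. Put $\delta_t=z_t-y_t$ and $p_t=\max\{1,\lceil\|\delta_t\|/r\rceil\}$. Set $y_{t+u}=y_t+(u/p_t)\delta_t$ for $1\le u\le p_t$. The next proximal time is $t+p_t$.
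3. Draw $a$ uniformly from $\{0,\dots,T-1\}$. If $a$ is a proximal time and $\|\nabla f(z_a)-v_a-2L\delta_a\|^2\le\varepsilon$, return $z_a$. Otherwise report failure.

**Cap:** report failure as soon as the copies $\mathcal E_j$ request more than $12nS$ gradients in total.

---

All points $y_t$ lie in the convex hull of $\operatorname{dom}h$, so the arrays in (3.2) satisfy (3.1).

The full method searches over $m$. Let $T$ be the smallest power of two with $T\ge2048K$, and start with the largest power of two $m\le\min\{n,T\}$. Run Algorithm 2 with $S=T/m$. After a failure, replace $m$ by $\max\{1,m/2\}$ and run it again with fresh randomness. Neither $\varrho$ nor $\Lambda$ is used.

## 4. Convergence analysis

The first three lemmas concern $M$ calls to Algorithm 1. Each input satisfies (3.1) and may depend on everything that happened before the call. Since $Y_i$ and $\hat Y_i$ lie in the ball of radius $L_i$, we always have $\ell_i:=\|Y_i-\hat Y_i\|^2\le4L_i^2$.

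Let $\bar q_i$ be the expected final value of $q_i$, and put $R=\sum_i\bar q_i$.

**Lemma 4.1.** *Fix $i\in[n]$ and $0\le c\le n$. Summing over the calls in which $i\in I$ and $c\in C$ at Step 2,*

$$\sum\big(\ell_i-\varrho(i,c)^2\big)\le8\lambda L_i^2.$$

*Proof.* The function $z\mapsto\exp(-\|Y_i-z\|^2/(8L_i^2))$ has a negative semidefinite Hessian on the ball $\|z-Y_i\|\le2L_i$. Jensen's inequality gives

$$\sum_{c\in C}w_{ic}e^{-\|Y_i-\Pi_i(Y_c)\|^2/(8L_i^2)}\le e^{-\ell_i/(8L_i^2)}\sum_{c\in C}w_{ic}.$$

Hence $\sum_{c=0}^nw_{ic}$ never increases, and $\ln w_{ic}\le\ln(n+1)\le\lambda$.

The final value of $8L_i^2\ln w_{ic}$ is the sum of $\ell_i-\|Y_i-\Pi_i(Y_c)\|^2$ over the stated calls. Since $\Pi_i$ is nonexpansive and fixes $Y_i$, we have $\|Y_i-\Pi_i(Y_c)\|\le\varrho(i,c)$. □

**Lemma 4.2.** *Each output $Z$ is a conditionally unbiased estimate of $\bar Y$. The expected number of entries read is at most $2MR$, and*

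$$\sum_{\text{calls}}\mathbb E\|Z-\bar Y\|^2\le\frac{4R}{\kappa^3n^2}.$$

*Proof.* Unbiasedness follows from Step 3. The $q_i$ are nondecreasing, so each mini-batch has expected size at most $R$. The expected number of marked indices equals the expected total increase of $\sum_iq_i$, which is also at most $R$. This bounds the reads.

By independent sampling, the conditional variance of one call is

$$\frac1{n^2}\sum_{i\notin C}\frac{1-q_i}{q_i}\ell_i=\frac1{n^2}\,\mathbb E\Big[\sum_{i\in I}\frac{1-q_i}{q_i^2}\ell_i\ \Big|\ \text{past}\Big].$$

Consider a term with $q_i<1$, and let $u=\kappa(A_i+\ell_i)^{1/3}$. Since $\ell_i\le A_i$, we have $u\le2^{1/3}q_i$, and so $\kappa^3\ell_i=u^3-q_i^3\le4q_i^2(u-q_i)$. Both $1-q_i$ and $u-q_i$ lie in $[0,1]$. Therefore

$$\frac{1-q_i}{q_i^2}\ell_i\le\frac4{\kappa^3}\min\{1-q_i,\,u-q_i\}.$$

The minimum is exactly the increase of $q_i$ in this call. Terms with $q_i=1$ vanish. Summing over the calls finishes the proof. □

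**Lemma 4.3.** *We have $R\le10\kappa\big(\lambda n^2(M\Lambda^2+nL^2)\big)^{1/3}$.*

*Proof.* Fix $k\ge0$ and a set $C^*$ attaining $Q_k$. Assign each $i\in[n]$ to a nearest point of $C^*\cup\{0\}$, at distance $d_i\le nQ_k$.

Split the indices assigned to each point of $C^*$ into $\lambda$ groups. The first has $d_i\le Q_k$, and the others have $2^{u-1}Q_k<d_i\le2^uQ_k$ for $1\le u<\lambda$. This gives at most $k\lambda$ groups. If $i$ and $c$ share a group, then

$$\varrho(i,c)\le d_i+d_c\le\beta_i:=3d_i+Q_k,\qquad\text{and}\qquad\sum_{i=1}^n\beta_i=4nQ_k.$$

For $i$ in a group, let $A_i'$ and $q_i'$ be the values of $A_i$ and $q_i$ just after the first member of that group is marked. If no member is ever marked, use the final values. For $i$ assigned to $0$, use the initial values.

Consider the marking trials of one group, up to and including its first success. Their probabilities add up to the increase of $\sum q_i$ over the group until that moment. The expectation of this sum equals the probability that a success occurs, so it is at most $1$. Thus

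$$\sum_i\mathbb Eq_i'\le k\lambda+\kappa\sum_i(4L_i^2)^{1/3}.\tag{4.1}$$

After the first member $c$ of the group of $i$ is marked, $A_i$ grows by at most $4L_i^2$ during the rest of that call. In later calls $c$ is an anchor, and Lemma 4.1 applies. For $i$ assigned to $0$, that lemma applies with $c=0$ from the start. If $i$ is sampled $N_i$ times, then in all cases

$$A_i^{\rm final}\le A_i'+12\lambda L_i^2+N_i\beta_i^2.$$

We have $\mathbb EN_i\le M\bar q_i$. Subadditivity and concavity of the cube root give

$$\bar q_i\le\mathbb Eq_i'+\kappa(12\lambda L_i^2)^{1/3}+\kappa(M\bar q_i\beta_i^2)^{1/3}.$$

By Young's inequality, the last term is at most $\frac13\bar q_i+\frac23\kappa^{3/2}\sqrt M\beta_i$. Sum over $i$, using (4.1), $4^{1/3}+12^{1/3}<4$, and $\sum_iL_i^{2/3}\le nL^{2/3}$. This yields

$$R\le\tfrac32k\lambda+4\kappa^{3/2}\sqrt M\,nQ_k+6\kappa(\lambda n^3L^2)^{1/3}.$$

Now take $k=\lfloor z\rfloor$ with $z=\kappa(Mn^2\Lambda^2/\lambda^2)^{1/3}$. Then $Q_k\le\Lambda/\sqrt z$, so the first two terms total at most $6z\lambda=6\kappa(\lambda n^2M\Lambda^2)^{1/3}$. The claim follows from $6(a^{1/3}+b^{1/3})\le10(a+b)^{1/3}$ for $a,b\ge0$. □

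The next two lemmas concern Algorithm 2 without its cap. Put $e_t=v_t-\nabla f(y_t)$ and $\Lambda_S=(\Lambda^2+nL^2/S)^{1/2}$.

**Lemma 4.4.** *Suppose that*

$$m=1\qquad\text{or}\qquad\frac nm\ge900\lambda^2\frac{\Lambda_S}{L}.\tag{4.2}$$

*Then the copies $\mathcal E_j$ use at most $nS$ gradients in expectation, and*

$$\sum_{t=0}^{T-1}\mathbb E\|e_t\|^2\le\frac{TL^2r^2}{100}.\tag{4.3}$$

*Proof.* For $m=1$, there are no copies and all errors vanish. Otherwise put $b=n/m$ and $B=(100\lambda b\Lambda_S^2/L^2)^{1/3}$. Since $J\le\lambda$, condition (4.2) implies $20JB\le b$.

The copy $\mathcal E_j$ is called $M_j=T/2^{j+1}\ge S$ times, and

$$\kappa_j^3n^2M_j=100\cdot8^j\,b/L^2.$$

Lemma 4.3 therefore gives $R_j\le10\cdot2^jB$. By Lemma 4.2, this copy uses at most $4M_jR_j\le20TB$ gradients in expectation. The total over $j$ is at most $Tb=nS$. The same lemma bounds its summed variance by

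$$V_j\le\frac{4R_j}{\kappa_j^3n^2}\le\frac{20TBL^2}{100\cdot8^jb}.$$

Equation (3.2) gives $e_t=e_{t-2^j}+2^jr\xi_t$, where $\xi_t=Z-\bar Y$ is a martingale difference. Unrolling this recursion removes the nonzero binary digits of the time index, lowest first, until a multiple of $m$ is reached. Hence $\xi_t$ occurs in $e_{t'}$ exactly when $t\le t'<t+2^j$. By orthogonality,

$$\sum_{t<T}\mathbb E\|e_t\|^2=r^2\sum_{j<J}8^jV_j\le\frac{20JB}{b}\cdot\frac{TL^2r^2}{100},$$

which proves (4.3). □

**Lemma 4.5.** *Every returned point is $\varepsilon$-stationary. If (4.3) holds and $T\ge2048K$, then Step 3 of Algorithm 2 fails with probability at most $1/6$.*

*Proof.* At a proximal time, optimality of $z_t$ gives

$$g_t:=\nabla f(z_t)-v_t-2L\delta_t\in\nabla f(z_t)+\partial h(z_t).$$

This proves the first claim. It also shows that $\|g_t\|\le3L\|\delta_t\|+\|e_t\|$.

Comparing $z_t$ with $y_t$ in the proximal problem gives $h(z_t)+\langle v_t,\delta_t\rangle+L\|\delta_t\|^2\le h(y_t)$. Adding the descent inequality for $f$, we obtain

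$$P(z_t)\le P(y_t)-\langle e_t,\delta_t\rangle-\frac L2\|\delta_t\|^2\le P(y_t)-\frac L4\|\delta_t\|^2+\frac{\|e_t\|^2}{L}.$$

Since $y_{t+p_t}=z_t$, summing over the proximal times gives

$$L^2\sum\|\delta_t\|^2\le4L\Delta+4\sum_{t<T}\|e_t\|^2.\tag{4.4}$$

Call $t$ good if it is a proximal time with $\|\delta_t\|\le r$ and $\|e_t\|\le Lr$. A good time passes the test, because $\|g_t\|\le4Lr=\sqrt\varepsilon$.

A step with $\|\delta_t\|\le r$ occupies one time. A longer step occupies $p_t\le2\|\delta_t\|^2/r^2$ times. By (4.4), the number of times that are not good is at most

$$\frac{8L\Delta+9\sum_{t<T}\|e_t\|^2}{L^2r^2}.$$

Its expectation is at most $128K+0.09T\le T/6$. □

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. Algorithm 2 uses at most $14nS$ component gradients and $T$ proximal steps. If (4.2) holds and $\varepsilon\ge2048L\Delta/T$, it returns an $\varepsilon$-stationary point with probability at least $3/4$.*

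*Proof.* The snapshots cost $nS$ gradients, the estimators at most $12nS$, and the final test at most $n$. By Lemma 4.4 and Markov's inequality, the cap is exceeded with probability at most $1/12$. Lemma 4.5 adds at most $1/6$ to the failure probability. □

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold. SCPSVRG terminates almost surely and returns an $\varepsilon$-stationary point. For every admissible $\varrho$, its expected number of component gradients is*

$$O\Big(n+\lambda^2\frac{\Lambda\Delta}{\varepsilon}+\Big(\lambda^2\frac{nL\Delta}{\varepsilon}\Big)^{2/3}\Big).\tag{4.5}$$

*The implied constant is universal.*

*Proof.* Write $N=nS=nT/m$ for a run. Then $n/m=N/T$ and $\Lambda_S\le\Lambda+Ln/\sqrt N$. Thus (4.2) holds if $m=1$ or if

$$N\ge N^*:=\max\big\{1800\lambda^2T\Lambda/L,\ (1800\lambda^2nT)^{2/3}\big\}.$$

The first run has $N\le2\max\{n,T\}$, and $N$ doubles after each failure until $m=1$. Let $N_1$ be the value of $N$ in the first run with $m=1$ or $N\ge N^*$. Then $N_1\le2\max\{n,T,N^*\}$.

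The earlier runs cost at most $14N_1$ together. The $u$th later run costs at most $14\cdot2^uN_1$, and by Theorem 4.1 it is reached with probability at most $4^{-u}$. The expected total is therefore at most $42N_1$. Since $T\le4096K$ and $\Lambda\ge L$, this gives (4.5). □

**Corollary 4.1.** *The following variants also return $\varepsilon$-stationary points, with the stated expected costs.*

*(a) Without knowledge of $\varrho$, one can attain the smaller of (4.5) and $O(n+\sqrt nK)$.*

*(b) If $\Delta$ is also unknown, one can attain (4.5) with one more factor $\lambda$.*

*(c) If $\varrho$ is known, one can attain $O(n+\lambda^{3/2}\Lambda\Delta/\varepsilon)$.*

*Proof.* (a) In Algorithm 2, remove the cap and replace (3.2) by the importance-sampled SARAH recursion. Use $m=\lceil\sqrt n\rceil$ and $100m$ independent samples per step, drawn with probabilities $L_i/(nL)$. Each reweighted gradient difference has norm at most $Lr$, so $\mathbb E\|e_t\|^2\le L^2r^2/100$. By Lemma 4.5, repeating this run until it succeeds costs $O(n+\sqrt nK)$ in expectation. Alternate its queries with those of SCPSVRG, and stop when either returns.

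(b) For $S=1,2,4,\dots$, try all powers of two $m\le n$. There are at most $\lambda$ of them. For fixed $m$, the hypotheses of Theorem 4.1 remain true as $S$ increases, so the geometric summation above applies.

(c) In Algorithm 1, put $z=\kappa(Mn^2\Lambda^2)^{1/3}$. Fix $C$ to be $\{0\}$ together with a set attaining $Q_{\lfloor z\rfloor}$. Predict each $Y_i$ by its nearest anchor, at distance $d_i$, and fix $q_i=\min\{1,\kappa^{3/2}\sqrt Md_i\}$. Indices with $d_i=0$ need no correction.

Then $\sum_iq_i\le z$. The expected number of reads is at most $2Mz$, and the summed variance is at most

$$\frac M{n^2}\sum_{0<q_i<1}\frac{d_i^2}{q_i}\le\frac z{\kappa^3n^2}.$$

The proof of Lemma 4.4 now works with $\lambda\Lambda_S^2$ replaced by $\Lambda^2$. Its condition becomes $n/m\ge900\lambda^{3/2}\Lambda/L$, and we conclude as in Theorem 4.2. □

Table 2 compares the guarantees. The constant $L_\pm$ of [8] is a mean-square quantity, so that bound and ours are not ordered in general.

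**Table 2.** Gradient complexities. The last column refers to Section 5.3, with $p\ge2$ and $L_\pm\asymp L$.

| Algorithm | General bound | Data of dimension $p$ |
|---|---|---|
| MNMPSVRG [1] | no better than $nK$ | no better than $nK$ |
| Recursive methods [4–8] | $O(n+\sqrt nK)$ | $O(n+\sqrt nK)$ |
| PAGE with $L_\pm$ [8] | $O(n+K+\sqrt nL_\pm\Delta/\varepsilon)$ | $O(n+\sqrt nK)$ |
| SCPSVRG, $\varrho$ unknown | $\tilde O(n+\Lambda\Delta/\varepsilon+(nK)^{2/3})$ | $\tilde O(n+n^{1/2-1/p}K+(nK)^{2/3})$ |
| SCPSVRG, $\varrho$ known | $\tilde O(n+\Lambda\Delta/\varepsilon)$ | $\tilde O(n+n^{1/2-1/p}K)$ |

## 5. Lower bounds and examples

For the lower bounds, $h=0$, $x^0=0$, and the dimension is unrestricted. A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Algorithms may be randomized and adaptive, and they have a fixed query budget. By Markov's inequality, our upper bounds also hold in this model at any constant failure probability.

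### 5.1. *A lower bound for every pseudometric*

We use the following theorem of Peng et al., in our notation.

**Lemma 5.1** ([9, Theorem 3.1]). *There are universal constants $n_0,c_0,c_1>0$ and $\delta_0\in(0,1/3]$ with the following property. Let $k\ge n_0$ and $0<\varepsilon\le c_0\ell\Delta$. Suppose an algorithm finds an $\varepsilon$-stationary point with probability at least $1-\delta_0$ for every average of $k$ functions with $\ell$-Lipschitz gradients and initial gap at most $\Delta$. Then its budget is at least $c_1\sqrt k\,\ell\Delta/\varepsilon$.*

**Theorem 5.1.** *Let $\varrho$ be any pseudometric on $\{0,\dots,n\}$ with $L_i=\varrho(i,0)>0$, and let $K\ge1$. Suppose an algorithm, which may know $\varrho$, succeeds with probability at least $1-\delta_0$ whenever $\varrho$ is admissible and the gap is at most $\Delta$. Then its budget is $\Omega(n+\Lambda\Delta/\varepsilon)$, with a universal constant.*

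*Proof.* For the term $n$, choose $i^*\in[n]$ and $\zeta\in\{\pm1\}$ uniformly, and define on $\mathbb R$

$$f_i(x)=\tfrac12L_ix^2-\zeta n\sqrt{2\varepsilon}\,\mathbf 1_{\{i=i^*\}}x.$$

Since $|L_i-L_j|\le\varrho(i,j)$, the pseudometric is admissible. The gap is $\varepsilon/L\le\Delta$. The two signs have disjoint sets of $\varepsilon$-stationary points. With at most $n/4$ queries, $i^*$ is missed with probability at least $3/4$, so the algorithm fails with probability at least $3/8>\delta_0$.

For the other term, put $D_k=Q_{k-1}-Q_k$, and choose $k\in[n]$ maximizing $k^{3/2}D_k$. For every $u\ge0$,

$$Q_u=\sum_{j=u+1}^nD_j\le k^{3/2}D_k\sum_{j>u}j^{-3/2}\le\frac{3k^{3/2}D_k}{\sqrt{u+1}}.$$

Hence $\ell:=kD_k/4$ satisfies $\sqrt k\,\ell\ge\Lambda/12$. If $\varepsilon>c_0\ell\Delta$, then $\Lambda\Delta/\varepsilon\le12\sqrt n/c_0$, and the first part suffices. Assume therefore that $\varepsilon\le c_0\ell\Delta$.

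Let $C$ attain $Q_k$. Since $D_k>0$, we have $|C|=k$. With $C_0=C\cup\{0\}$, define

$$\varphi_c(i)=\varrho(i,C_0\setminus\{c\})-\varrho(i,C_0),\qquad c\in C.$$

Functions of this kind are used for quadrature lower bounds in [13]. Each $\varphi_c$ is nonnegative, $2$-Lipschitz, and zero at $0$. Their supports are disjoint, because $\varphi_c(i)>0$ only when $c$ is the unique nearest point of $C_0$ to $i$. Moreover,

$$a_c:=\frac1n\sum_i\varphi_c(i)\ge Q_{k-1}-Q_k=D_k.$$

Given functions $g_c$, $c\in C$, with $\ell$-Lipschitz gradients, set

$$f_i=\sum_{c\in C}\frac{\varphi_c(i)}{ka_c}\,g_c.$$

Then $f=\frac1k\sum_cg_c$. At most two terms contribute to $f_i-f_j$, so for $0\le i,j\le n$,

$$\mathrm{Lip}(\nabla f_i-\nabla f_j)\le\frac{4\varrho(i,j)\,\ell}{kD_k}=\varrho(i,j).$$

A query to $f_i$ can be answered with at most one query to some $g_c$. For $k\ge n_0$, Lemma 5.1 gives the bound $c_1\Lambda\Delta/(12\varepsilon)$.

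For $k<n_0$, take every $g_c$ to be the average of an instance with $n_0$ components. Each query can be simulated with $n_0$ queries, so the same bound holds with $c_1/n_0$ in place of $c_1$. □

Together with Corollary 4.1(c), this determines the complexity for every known $\varrho$ within a factor $O(\lambda^{3/2})$. For unknown $\varrho$, Theorem 4.2 is within a factor $O(\lambda^2)$ of the same bound once $K\ge n^2(L/\Lambda)^3$.

### 5.2. *The cost of unknown distances*

The next construction adapts the gated chain and weakly biased signs of [9]. We give each component at most one coordinate of one link. This keeps the number of distinct losses, and hence $\Lambda$, small.

**Theorem 5.2.** *There are universal constants $n_1$ and $C_1\ge1$ such that the following holds. Let $n\ge n_1$, let $1\le H\le\sqrt n$ be an integer, and let $K\ge C_1\sqrt nH^{3/2}$. Every algorithm with budget $N<\lfloor n/64\rfloor H$ fails with probability at least $1/2$ on some instance with $L_i=L$, gap at most $\Delta$, and $\Lambda=O(L\sqrt{H\log n})$.*

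*Proof.* **Construction.** Put $D=\lceil512\ln n\rceil$. Let $g$ be the largest integer with $128g^2HD\le n$, and set $s=64g^2$ and $\mu=2g\sqrt D/n$. For large $n$, we have

$$s\ge\frac n{8HD},\qquad\frac1{12\sqrt{nH}}\le\mu\le1.$$

Choose uniformly random disjoint cells $G_{l,a}\subset[n]$ of size $s$, for $l\in[H]$ and $a\in[D]$. They cover at most half of $[n]$. Choose independent uniform signs $\Theta_{l,a}$. Give a uniformly random set of $s/2+g$ members of $G_{l,a}$ the sign $\zeta_i=\Theta_{l,a}$, and give the other members the opposite sign.

Let $\phi(y)=y/\sqrt{1+\|y\|^2}$ on $\mathbb R^D$. Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. For $x=(x_1,\dots,x_H)\in(\mathbb R^D)^H$, write

$$u_l=\Theta_l/\sqrt D,\qquad\theta_l=\langle u_l,\phi(x_l)\rangle,\qquad\psi_l=\psi(\theta_l),\qquad\psi_0=1.$$

Let $U=\mu\sum_{l=1}^H(\|x_l\|^2/100-\psi_{l-1})$. Put $F_i=U-\zeta_i\psi_{l-1}\phi(x_l)_a$ for $i\in G_{l,a}$, and $F_i=U$ outside the cells.

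The map $\phi$ and its first two derivatives are bounded independently of $D$, and $U$ is block separable. Hence every $\nabla F_i$ is $\ell_0$-Lipschitz for a universal $\ell_0\ge1$. The average is

$$F=\mu\sum_{l=1}^H\Big(\frac{\|x_l\|^2}{100}-\psi_{l-1}(1+\theta_l)\Big),\qquad F(0)-\inf F\le2\mu H.$$

**Large gradients.** Suppose some $\theta_l<1/2$, and take the first such $l$. Write $y=x_l$ and $w=\sqrt{1+\|y\|^2}$. Then

$$\mu^{-1}\nabla_{x_l}F=\frac y{50}-\frac\alpha w\big(u_l-\theta_l\phi(y)\big),$$

where $\alpha=1+\psi'(\theta_l)(1+\theta_{l+1})\ge1$, with $\alpha=1$ if $l=H$. This vector has norm greater than $1/50$ in each of three cases.

- If $\|y\|\le2$, its norm is at least $w^{-3}-2/50\ge5^{-3/2}-2/50$.
- If $\|y\|>2$ and $\theta_l\le0$, its inner product with $y$ is at least $\|y\|^2/50$.
- If $\|y\|>2$ and $\theta_l>0$, its component orthogonal to $u_l$ has norm at least $\frac{\sqrt5}{50}\sqrt{4/5-1/4}$.

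Set $f_i(x)=(L\beta^2/\ell_0)F_i(x/\beta)$ with $\beta=50\ell_0\sqrt\varepsilon/(L\mu)$. These functions have $L$-Lipschitz gradients. The gap is at most $5000\ell_0\varepsilon H/(L\mu)$, which is at most $\Delta$ for $C_1=60000\ell_0$. In the unscaled variables, every $\varepsilon$-stationary point has $\theta_l\ge1/2$ for all $l$.

There are at most $2HD+1$ distinct losses. Giving distinct losses distance $2L$ and identical losses distance $0$ shows that $\Lambda\le L\sqrt{2HD+1}$.

**Hiding.** Treat the output as query $N+1$. Say that a query *hits* level $l$ if $\theta_l>1/4$. Let $\tau_l$ be the index of the first such query. Every query hits level $0$, so $\tau_0=1$. With $q=\lfloor n/64\rfloor$, define

$$B_l=\{\tau_l\le N+1\ \text{ and }\ \tau_l<\tau_{l-1}+q\}.$$

If the algorithm succeeds and no $B_l$ occurs, then $N+1\ge\tau_H\ge1+qH$, a contradiction. It suffices to show $\sum_l\mathbb P(B_l)\le1/2$.

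Fix $l$. Condition on the algorithm's random seed and on the cells and signs of all other levels. At least $n/2$ indices remain. Each has a *label*, which is either its cell and sign at level $l$, or "none".

Consider the modified run in which $\psi_l$ is replaced by $0$. It agrees with the true run through the choice of query $\tau_l$. Its answers depend on the level-$l$ data only through the label of the queried index, and only when level $l-1$ is hit. Thus $B_l$ implies that one of its first $N+1$ queries hits level $l$ after fewer than $q$ labels have been inspected.

By exchangeability, we may generate newly inspected labels in order from a uniformly shuffled list. The pattern of cells in this list is independent of $\Theta_l$ and of the sign sequences within the cells. A given cell occupies at least $s/8$ of the first $q$ places with probability at most

$$\binom s{s/8}32^{-s/8}\le(e/4)^{s/8}.$$

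Condition on a pattern in which this happens for no cell. The queries in question are then determined by the first $s/8$ signs of each cell.

Compare with a reference law in which each cell's sign sequence is a uniformly shuffled balanced sequence, independent of $\Theta_l$. Under that law, Hoeffding's inequality bounds the probability of a hit by $(N+1)e^{-D/32}$.

At each of the first $s/8$ draws from a cell, the reference probability of a plus sign lies in $[3/8,5/8]$. Given $\Theta_l$, the true probability differs from it by at most $8g/(7s)$. The one-step likelihood ratio therefore has conditional second moment at most $1+8g^2/s^2$ under the reference law. Over all $Ds/8$ draws, the second moment is at most $e^{Dg^2/s}=e^{D/64}$.

By the Cauchy–Schwarz inequality, the true probability of a hit is at most $\sqrt{N+1}\,e^{-D/128}\le n^{-3}$. Hence

$$\sum_l\mathbb P(B_l)\le H\big(D(e/4)^{s/8}+n^{-3}\big).$$

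Since $s\ge\sqrt n/(8D)$, this is at most $1/2$ for large $n$. Averaging over the random instance completes the proof. □

For $C_1\sqrt n\le K\le n^{5/4}$, take $H=\lfloor(K/(C_1\sqrt n))^{2/3}\rfloor$. The lower bound is then $\Omega((nK)^{2/3})$. For example, at $K=n$ these instances require $\Omega(n^{4/3})$ queries, whereas $\tilde O(n^{7/6})$ suffice if the distances are known.

### 5.3. *Data of low intrinsic dimension*

Suppose that $L_i=L$, and that there are points $a_i\in[0,1]^p$ for which $\varrho(i,j)=L\|a_i-a_j\|_\infty$, $i,j\in[n]$, is admissible. The algorithm need not know these points or $p$.

For $k\ge1$, divide the cube into $\lfloor k^{1/p}\rfloor^p$ equal cells, and select one sample from each occupied cell. This gives $Q_k\le L/\lfloor k^{1/p}\rfloor\le2L(k+1)^{-1/p}$. Hence

$$\Lambda\le2L\,n^{\max\{0,\,1/2-1/p\}}.$$

For a regular grid with spacing $n^{-1/p}$, we have $Q_{\lfloor n/2\rfloor}\ge\frac12Ln^{-1/p}$ and $Q_0=L$. The estimate is then sharp up to a constant, and Theorem 5.1 shows that the exponent of $n$ is optimal. For $p\le2$, the coefficient of $1/\varepsilon$ in (4.5) depends on $n$ only logarithmically.

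One example is the tanh loss $f_i(x)=1-\tanh\langle\tilde a_i,x\rangle$ studied in [1], with $\ell_1$ regularization and an added norm constraint. On bounded sets, its Hessian is Lipschitz in the signed feature vector $\tilde a_i$. The estimate therefore applies, with $L$ independent of $n$ and $d$, when these vectors lie on a fixed Lipschitz image of $[0,1]^p$.

## 6. Conclusions

The coefficient of $\Delta/\varepsilon$ in the gradient complexity of (1.1) is governed, up to logarithms, by the clustering constant $\Lambda$. The usual factor $\sqrt nL$ is its largest possible value. SCPSVRG reaches the smaller coefficient without being told which losses are similar, at an additive cost that cannot be avoided in general.

The results count oracle calls. The method also stores $n$ weights per anchor, its constants are not optimized, and we have not tested it numerically. It remains open to remove the logarithmic factors and to determine the exact cost of learning each individual pseudometric.
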